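# Sharp Log-Sobolev Constants and Query Complexity along Geometric Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric tempering approaches a target $\pi$ through the distributions $\nu^{1-\lambda}\pi^\lambda$, and its convergence guarantees depend on their log-Sobolev constants. Chehab, Korba, Stromme and Vacher asked how these constants depend on the endpoints, particularly for the uniform proposal, where the path is $\pi^\lambda$. We determine the worst case over smooth targets. If $\pi$ has log-Sobolev condition number $\kappa$ in dimension $d$, then $\pi^\lambda$ has condition number at most $C\kappa e^{C\Psi}$, where $\Psi=(1-\lambda)d\log(1+(1-\lambda)\kappa)$. This is attained, up to the universal constant $C$, once $d$ and $\kappa$ exceed universal thresholds. The same exponent governs the number of queries needed to sample from $\pi^\lambda$. Thus raising the temperature by one percent can make an easy sampling problem exponentially hard for every algorithm. In fixed dimension, the worst condition number is $\kappa^{1+(1-\lambda)(d-1)/2}$ up to logarithms. Student proposals also have polynomial bounds in fixed dimension. In contrast, for one smooth log-Sobolev target in the plane, every Gaussian proposal produces intermediate distributions with no Poincaré inequality.

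## 1 Introduction

Many computations in Bayesian statistics and machine learning require samples from a density $\pi\propto e^{-V}$ that is accessible only through $V$ and its gradient. The Unadjusted Langevin Algorithm (ULA) produces them in polynomial time when $V$ is smooth and $\pi$ has a moderate log-Sobolev constant [22]. For multi-modal targets, this constant can be exponentially large.

The usual remedy is tempering. One chooses a proposal $\nu$ and samples successively from $\mu_\lambda\propto\nu^{1-\lambda}\pi^\lambda$ as $\lambda$ increases to $1$ [19]. The uniform proposal gives the heated distributions $\pi_\lambda\propto\pi^\lambda$, which are expected to be easier to sample than $\pi$.

Chehab, Korba, Stromme and Vacher [7] bounded the convergence of tempered Langevin dynamics in terms of the log-Sobolev constants of the $\mu_\lambda$. They also found a one-dimensional example, with a Gaussian proposal far from the target, in which these constants are exponentially worse than at either endpoint. They left open how the constants depend on the endpoints in general, and singled out the uniform proposal. For that proposal even finiteness is unclear, since $\log(\pi_\lambda/\pi)$ is neither bounded nor Lipschitz.

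**Contributions.** Call the product of the smoothness and log-Sobolev constants the *condition number*. For a target with condition number $\kappa$, put
$$\Psi:=(1-\lambda)\,d\,\log\big(1+(1-\lambda)\kappa\big).$$

1. Theorem 1 bounds the condition number of $\pi_\lambda$ by $C\kappa e^{C\Psi}$, for all $d$, $\kappa$ and $\lambda$, without convexity or dissipativity. Theorem 3 finds the exact power of $\kappa$ in each fixed dimension.

2. Theorem 4 shows that no such bound exists for Gaussian proposals, however their mean and covariance are tuned. Proposition 5 gives a bound for Student proposals that does not depend on their location.

3. Theorem 6 proves the matching lower bound $c\kappa e^{c\Psi}$. It also shows that sampling from $\pi_\lambda$ takes $e^{\Theta(\Psi)}$ queries, up to factors polynomial in $\kappa d$, even when exact samples from $\pi$ are provided. Theorem 7 gives an exponential query lower bound for overdispersed Gaussian proposals.

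**Organization.** Section 2 recalls the inequalities we use. Section 3 treats the uniform proposal, Section 4 treats Gaussian and Student proposals, and Section 5 contains the high-dimensional lower bounds. All proofs are in the Appendix.

**Related work.** Habring and Zach [14] extended the convergence analysis of [7] to other paths, again in terms of the intermediate log-Sobolev constants. Crucinio and Pathiraja [10] study geometric tempering of gradient flows. Guo, Tao and Chen [13] give guarantees through the Wasserstein action of the path. Chen and Liu [8] control its Wasserstein length under a uniform Poincaré assumption, and show that this length can be exponential for a bimodal target. Chewi and Stromme [9] determine log-Sobolev asymptotics in the opposite limit $\lambda\to\infty$.

The classical perturbation results do not cover the path. The Holley–Stroock principle [16] needs a bounded perturbation. The Aida–Shigekawa theorem [1] needs exponential integrability of the squared gradient of the perturbation, which our assumptions guarantee only for $1-\lambda\lesssim\kappa^{-1/2}$. Cattiaux and Guillin [6] obtain explicit constants under smallness conditions. We use the entropy argument behind [1, 6] in Proposition 5 and Lemma 13.

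It is known that heating can shift mass between modes and slow down tempering on multi-modal targets [5, 23]. Query lower bounds based on a hidden well appear in [12, 15], for targets with exponentially poor functional inequalities. We hide a well in the tail of a well-conditioned target, where it has almost no effect until the target is heated.

**Notation.** We identify distributions with their densities, and write $\gamma_d$ for the standard Gaussian. We use the total variation distance $\mathrm{TV}$, the Wasserstein distance $W_2$, and
$$\mathrm{KL}(p,q)=\mathbb E_p\log\tfrac pq,\quad \mathrm{FD}(p,q)=\mathbb E_p\big|\nabla\log\tfrac pq\big|^2,\quad H(p)=-\mathbb E_p\log p,\quad I(p)=\mathbb E_p|\nabla\log p|^2 .$$
For a density $p$, let $N_p(r)=\int p^r$ and $p_r=p^r/N_p(r)$. We write $\mathcal E_\mu(f)=\mathbb E_\mu|\nabla f|^2$ and $\varepsilon=1-\lambda$. Unless stated otherwise, $c,C>0$ are universal constants that may change from line to line.

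## 2 Background

**Functional inequalities.** Let $C_P(\mu)\le C_{LS}(\mu)$ be the best constants in
$$\mathrm{Var}_\mu f\le C_P\,\mathcal E_\mu(f),\qquad \mathrm{Ent}_\mu(f^2)\le2C_{LS}\,\mathcal E_\mu(f),\qquad f\in C_c^\infty(\mathbb R^d).$$
By definition and by the Otto–Villani theorem [20],
$$\mathrm{KL}(p,\mu)\le\tfrac12C_{LS}(\mu)\,\mathrm{FD}(p,\mu),\qquad W_2^2(p,\mu)\le C_{LS}(\mu)^2\,\mathrm{FD}(p,\mu).\tag{1}$$
Rothaus' lemma [21; 3, Lemma 5.1.4] states that, for every $m\in\mathbb R$,
$$\mathrm{Ent}_\mu(f^2)\le\mathrm{Ent}_\mu\big((f-m)^2\big)+2\,\mathbb E_\mu(f-m)^2.\tag{2}$$
Consequently,
$$\mathrm{KL}(\cdot,\mu)\le A\,\mathrm{FD}(\cdot,\mu)+B\quad\Longrightarrow\quad C_{LS}(\mu)\le2A+(1+B/2)\,C_P(\mu).\tag{3}$$
We also use the Bakry–Émery criterion, Herbst's concentration bound, the Holley–Stroock principle, and the fact that a $k$-Lipschitz map multiplies $C_{LS}$ by at most $k^2$; see [3].

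**Entropy.** Stam's inequality and the maximal entropy of Gaussians give
$$\tfrac d2\log\big(d/I(p)\big)\le H(p)\le\tfrac d2\log\big(18\,\mathbb E_p|x|^2/d\big).\tag{4}$$
For densities with finite second moments, the dimensional HWI inequality [11] states that
$$H(q)-H(p)\le d\log\Big(1+W_2(p,q)\sqrt{I(p)}/d\Big).\tag{5}$$
If $\mu\propto e^{-U}$ and $\nabla U$ is $L$-Lipschitz, integration by parts gives
$$I(p)+\mathbb E_p|\nabla U|^2\le\mathrm{FD}(p,\mu)+2Ld,\qquad I(\mu)\le Ld.\tag{6}$$

**Langevin dynamics.** Suppose $\nabla U$ is $1$-Lipschitz, $\nabla U(0)=0$ and $C_{LS}(\mu)\le K$. Then $\mathrm{KL}(\gamma_d,\mu)\le2Kd$ by (1). Hence ULA started from $\gamma_d$ reaches any fixed accuracy in TV after $O(K^2d\log(2Kd))$ steps [22].

## 3 Log-Sobolev constants for the uniform proposal

The condition number is invariant under translations and dilations, so we normalize as follows.

**Assumption 1 (Smooth log-Sobolev target).** *The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, where $\nabla V$ is $1$-Lipschitz, $V(0)=\min V=0$, and $C_{LS}(\pi)\le\kappa$ with $\kappa\ge1$.*

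Let $\mathcal C(d,\kappa)$ be the class of these targets. Since $\lambda\nabla V$ is $\lambda$-Lipschitz, the worst condition number at inverse temperature $\lambda$ is
$$K(d,\kappa,\lambda):=\sup_{\pi\in\mathcal C(d,\kappa)}\lambda\,C_{LS}(\pi_\lambda).$$
The target $\mathcal N(0,\kappa I_d)$ has $\lambda C_P(\pi_\lambda)=\kappa$, so $K\ge\kappa$.

**Theorem 1 (Upper bound in every dimension).** *For all $d\ge1$, $\kappa\ge1$ and $\lambda\in(0,1]$,*
$$K(d,\kappa,\lambda)\le C\kappa\exp\Big(C(1-\lambda)\,d\log\big(1+(1-\lambda)\kappa\big)\Big).$$

The proof is in Appendix A. It starts from the identity
$$\nabla\log(p_{1/\lambda}/\pi)=\lambda^{-1}\nabla\log(p/\pi_\lambda).$$
A density $p$ that is nearly stationary for $\pi_\lambda$ should therefore become nearly stationary for $\pi$ when raised to the power $1/\lambda$. The difficulty is that taking powers moves mass. For $\lambda\ge1/2$, we build $p$ from a Dirichlet eigenfunction and use (5) to show that its relevant powers all have similar entropies. This limits the change of measure to $e^{C\Psi}$. For $\lambda\le1/2$, a smoothing argument gives a bound that is uniform as $\lambda\to0$.

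**Remark 2 (Three regimes).** The condition number changes by at most a constant factor while $\Psi\lesssim1$. For $\kappa\le d$, this is the window $1-\lambda\lesssim(\kappa d)^{-1/2}$. The exponent then grows like $(1-\lambda)^2\kappa d$ until $1-\lambda\asymp1/\kappa$. Over the whole path, the condition number stays below $(2\kappa)^{Cd}$. Theorem 6 shows that all three regimes occur.

In fixed dimension the loss is polynomial, and we can identify its degree.

**Theorem 3 (Exact exponent in fixed dimension).** *Fix $d\ge1$ and $\lambda\in(0,1)$, and let $\theta=1+(1-\lambda)(d-1)/2$. There are $c,C>0$, depending only on $d$ and $\lambda$, such that for all $\kappa\ge2$,*
$$c\,\kappa^\theta(\log\kappa)^{-5\theta}\le K(d,\kappa,\lambda)\le C\,\kappa^\theta\log\kappa .$$

The proof is in Appendix B. The extremal targets consist of two wide regions joined by a thin tube of high density. Heating drains the tube and leaves a bottleneck. In dimension one there is no such obstruction, and $\theta=1$.

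## 4 Dependence on the proposal

### 4.1 Gaussian proposals can destroy the Poincaré inequality

In the example of [7, Section 4.1], the proposal is centered far from the target. One might hope that a well-fitted Gaussian avoids the problem. This fails already in the plane.

**Theorem 4.** *For every $N\ge2$, there is $\pi\propto e^{-V}$ on $\mathbb R^2$, with $V$ smooth, $\nabla^2V$ bounded and $C_{LS}(\pi)<\infty$, such that for every proposal $\nu=\mathcal N(m,\Sigma)$,*
$$C_P(\mu_\lambda)=\infty\qquad\text{whenever}\qquad\frac1N\le\frac{1-\lambda}{\lambda}\,\|\Sigma^{-1}\|_{\rm op}\le N.$$
*The density $\pi$ can be made equal to $\gamma_2$ on any given ball, with smoothness and log-Sobolev bounds depending only on $N$.*

The proof, in Appendix C.1, twists the Gaussian on a sequence of growing annuli. The resulting target is not dissipative, so there is no conflict with the finiteness obtained under dissipativity in [7, 14].

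### 4.2 Heavy-tailed proposals

Unlike the uniform proposal, a Student distribution can be sampled, and it retains a version of our upper bounds.

**Proposition 5.** *Let $\pi\in\mathcal C(d,\kappa)$ and $\nu\propto(\sigma^2+|x-x_0|^2)^{-k}$, with $\sigma>0$, $k>d/2$ and $x_0\in\mathbb R^d$. For $\lambda\in(0,1]$, put $\Gamma=K(d,\kappa,\lambda)/\lambda$. Then*
$$C_{LS}(\mu_\lambda)\le C\,\Gamma\,\big(1+12k^2\Gamma/\sigma^2\big)^{(1-\lambda)k}.$$

The proof is in Appendix C.2. For fixed $d$ and $k$, this bound is polynomial in $\kappa$, $1/\lambda$ and $1/\sigma$, and independent of $x_0$.

## 5 Heating can make sampling exponentially harder

A large log-Sobolev constant is an obstacle for Langevin dynamics from a worst-case start. We now show that the obstacle persists for all initializations and all algorithms.

**Setup.** A query at $x$ returns $V(x)$, $\nabla V(x)$, and a fresh exact sample from $\pi$. Let $\mathcal Q(d,\kappa,\lambda)$ be the least number of adaptive queries with which a randomized algorithm can sample from $\pi_\lambda$ to accuracy $1/2$ in TV, for every $\pi\in\mathcal C(d,\kappa)$.

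**Uniform proposal.**

**Theorem 6 (Matching lower bounds).** *There is a universal $\kappa_0$ such that, for all $d\ge64$, $\kappa\ge\kappa_0$ and $\lambda\in(0,1]$, some $\pi\in\mathcal C(d,\kappa)$ has $\lambda C_P(\pi_\lambda)\ge c\kappa e^{c\Psi}$. Moreover,*
$$c\kappa e^{c\Psi}\le K(d,\kappa,\lambda)\le C\kappa e^{C\Psi},\qquad ce^{c\Psi}-1\le\mathcal Q(d,\kappa,\lambda)\le C(\kappa d)^3e^{C\Psi}.$$

The upper bound on $\mathcal Q$ is attained by ULA, which ignores the samples from $\pi$. For $\kappa=\kappa_0$, ULA samples every target in the class in $O(d\log d)$ steps, whereas sampling from $\pi_{0.99}$ requires $e^{cd}$ queries. At this condition number, polynomially many queries suffice if and only if $1-\lambda=O(\sqrt{\log d/d})$.

**Gaussian proposal.**

**Theorem 7.** *For every large $d$, there is a family of targets with $\|\nabla^2V\|_{\rm op}\le C$, $C_{LS}(\pi)\le C$ and $\mathrm{TV}(\pi,\gamma_d)\le e^{-cd}$ for which the following holds. For every proposal $\nu=\mathcal N(0,\varsigma^2I_d)$ with $\varsigma^2\ge2$, each target in the family has $C_P(\mu_{1/2})\ge e^{cd}$. Any algorithm that samples $\mu_{1/2}$ to accuracy $1/2$ for all these targets makes at least $e^{cd}$ queries.*

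Both theorems are proved in Appendix D. They apply to any method that produces accurate samples at the given intermediate temperature, such as parallel tempering run to equilibrium. They do not prevent a method from losing track of the path and recovering at $\lambda=1$, where ULA converges quickly.

## 6 Conclusion

For the uniform proposal, $\Psi$ determines both the worst-case deterioration of the log-Sobolev inequality and the cost of sampling the intermediate distributions, up to universal constants in the exponent. The deterioration is polynomial in fixed dimension and can be exponential in high dimension. For Gaussian proposals it can be infinite. We have not determined the best constant multiplying $\Psi$, nor removed the logarithms from Theorem 3. It would also be useful to find structural conditions, weaker than log-concavity, under which the loss is dimension-free.

# Appendix

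## A Proof of Theorem 1

Let $\pi\in\mathcal C(d,\kappa)$. Smoothness and Jensen's inequality give $\pi(x)\le C_d\,\pi(B(x,1))$. By Herbst's bound, the density therefore has Gaussian decay, and $\pi_\lambda$ is well defined for every $\lambda>0$.

### A.1 Two preliminary lemmas

For a bounded open set $\Omega$, let $\alpha_\mu(\Omega)$ be the infimum of $\mathcal E_\mu(f)/\mathbb E_\mu f^2$ over $f\in H_0^1(\Omega)$. We repeatedly use that $\mathrm{KL}(p,\mu)\ge\log(1/\mu(\Omega))$ when $p$ vanishes outside $\Omega$. The first lemma is the usual slicing argument [2, 4], with the median taken under a second measure.

**Lemma 8.** *Let $\mu,\pi$ be positive continuous densities. If*
$$\alpha_\mu(\Omega)\ge A^{-1}\log\big(e/\mu(\Omega)\big)$$
*for all bounded open $\Omega$ with $\pi(\Omega)\le1/2$, then $C_{LS}(\mu)\le CA$. In particular, $\mathrm{KL}(\cdot,\mu)\le A\,\mathrm{FD}(\cdot,\mu)+1/4$ implies $C_{LS}(\mu)\le CA$.*

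*Proof.* By a cutoff argument, every bounded Lipschitz $g\ge0$ with $\pi(g>0)\le1/2$ satisfies
$$\log\big(e/\mu(g>0)\big)\,\mathbb E_\mu g^2\le A\,\mathcal E_\mu(g).$$
Suppose also that $\mathbb E_\mu g^2\le1$, and apply this to $g_j=\min\{(g-2^j)_+,2^j\}$ for $j\ge0$. Since $\mu(g>2^j)\le4^{-j}$,
$$(1+j)\,4^j\mu(g\ge2^{j+1})\le A\,\mathcal E_\mu(g_j).$$
Summing over $j$ and using $\mathbb E_\mu g^2\le A\,\mathcal E_\mu(g)$ gives $\mathbb E_\mu[g^2(2+\log_+g^2)]\le CA\,\mathcal E_\mu(g)$.

Given $f$, let $m$ be a $\pi$-median and normalize so that $\mathbb E_\mu(f-m)^2=1$. Apply the last bound to $(f-m)_\pm$ and use (2). For the final assertion, take $\pi=\mu$ and note that $h-1/4\ge(1+h)/4$ for $h\ge\log2$. ∎

**Lemma 9.** *Let $0<\delta\le2$, and let $p$ be a bounded density with Gaussian decay. Suppose $\mathrm{FD}(p_r,\pi)\le C\delta^2d$ for all $r$ in an interval of $(0,\infty)$ containing $1$. Then, on that interval,*
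$$\big|\log N_p(r)+(r-1)H(\pi)\big|\le C\,|r-1|\,d\log(1+\kappa\delta).$$

*Proof.* By (1), $W_2(p_r,\pi)\le C\kappa\delta\sqrt d$. By (6), both $I(p_r)$ and $I(\pi)$ are at most $Cd$. Applying (5) in both directions gives
$$|H(p_r)-H(\pi)|\le Cd\log(1+\kappa\delta).$$
Now integrate the identity $\frac{d}{dr}\big(r^{-1}\log N_p(r)\big)=-r^{-2}H(p_r)$ from $1$ to $r$, and multiply by $r$. ∎

### A.2 The range $1/2\le\lambda<1$

Fix a nonempty bounded open $\Omega$ with $h:=\log(1/\pi(\Omega))\ge\log2$, and put $\alpha=\alpha_{\pi_\lambda}(\Omega)$. We verify the hypothesis of Lemma 8.

**Step 1: the mass of $\Omega$.** For $|r-1|\le\varepsilon$, (6) gives $\mathrm{FD}(\pi_r,\pi)=(r-1)^2\mathbb E_{\pi_r}|\nabla V|^2\le2\varepsilon^2d$. By Cauchy–Schwarz and Lemma 9,
$$\pi(\Omega)^2\le\pi_\lambda(\Omega)\,N_\pi(1-\varepsilon)\,N_\pi(1+\varepsilon)\le\pi_\lambda(\Omega)\,e^{C\Psi}.$$
Hence
$$\log\big(e/\pi_\lambda(\Omega)\big)\le C(1+\Psi)\,h.\tag{7}$$

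**Step 2: powers of the eigenfunction.** Let $f\ge0$ attain $\alpha$. It is bounded, by standard elliptic theory. Extend it by zero, and normalize it so that $p=f^2e^{-\lambda V}$ is a density. On $\{f>0\}$, put
$$g=\nabla\log f,\qquad b=\lambda\nabla V,\qquad a=\nabla\log p=2g-b.$$
For $r\ge1$, write $\mathbb E_r$ for expectation under $p_r$, and let $J_r=\mathbb E_r|g|^2$. Testing the eigenvalue equation against $fp^{r-1}\in H_0^1(\Omega)$ gives
$$\alpha=\mathbb E_r\big[g\cdot(g+(r-1)a)\big].\tag{8}$$
Substituting $g=(a+b)/2$, this reads
$$4\alpha=(2r-1)\mathbb E_r|a|^2+\mathbb E_r|b|^2+2r\,\mathbb E_r[a\cdot b].$$
Integration by parts gives $r\,\mathbb E_r[a\cdot b]=-\mathbb E_r\operatorname{div}b\ge-d$. This proves the first inequality below. The second then follows from (8) and Young's inequality:
$$\mathbb E_r|a|^2+\mathbb E_r|b|^2\le4\alpha+2d,\qquad J_r\le2\alpha+(r-1)^2(4\alpha+2d).\tag{9}$$
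Let $r_*=1/\lambda\le2$. We have
$$\nabla\log(p_r/\pi)=2rg+(r_*-r)\,b.\tag{10}$$
The second term vanishes at $r=r_*$, so the log-Sobolev inequality for $\pi$ yields
$$h\le\mathrm{KL}(p_{r_*},\pi)\le8\kappa J_{r_*}.\tag{11}$$

**Step 3: interpolation.** Put $\delta=\max\{4\varepsilon,1/d\}\le2$ and $t=(r_*-1)/\delta\le1/2$. If $\alpha\ge\delta^2d$, then (9) gives $J_{r_*}\le7\alpha$, and so $h\le56\kappa\alpha$.

Suppose instead that $\alpha<\delta^2d$. For $r\in[1,1+\delta]$, (9) and (10) give $J_r\le20\delta^2d$ and $\mathrm{FD}(p_r,\pi)\le C\delta^2d$. Apply Lemma 9 at $1+\delta$ and at $r_*=1+t\delta$. The terms in $H(\pi)$ cancel, leaving
$$N_p(1+\delta)^t/N_p(r_*)\le(1+\kappa\delta)^{C\varepsilon d}.$$
By Hölder's inequality, $r\mapsto N_p(r)J_r=\int p^r|g|^2$ is log-convex. Its value at $1$ is $\alpha$. Therefore
$$J_{r_*}\le(1+\kappa\delta)^{C\varepsilon d}\,\alpha^{1-t}(20\delta^2d)^t.$$
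Together with (11) and $h\ge\log2$, this gives
$$\Big(\frac h{8\kappa\alpha}\Big)^{1-t}\le C(1+\kappa\delta)^{C\varepsilon d}(\kappa\delta^2d)^t.$$
Since $\delta d\ge1$, Bernoulli's inequality gives $\kappa\delta^2d\le(1+\kappa\delta)^{\delta d}$. As $t\delta\le2\varepsilon$, we conclude that
$$h\le C\kappa\alpha\,(1+\kappa\delta)^{C\varepsilon d}.$$

**Step 4: conclusion.** If $\delta=4\varepsilon$, then $\varepsilon d\log(1+\kappa\delta)\le4\Psi$. If $\delta=1/d$, then
$$\varepsilon d\log(1+\kappa\delta)\le\Psi+\varepsilon d\log\frac1{\varepsilon d}\le\Psi+1.$$
Thus $h\le C\kappa e^{C\Psi}\alpha$ in all cases. Combining this with (7) and Lemma 8 proves the theorem for $\lambda\ge1/2$.

### A.3 Rescaling and smoothing

This subsection holds for every $\lambda\in(0,1)$, and is used again in Appendix B.1. Put $r=1/\lambda$ and replace $V$ by $U(x)=\lambda V(x/\sqrt\lambda)$. Translate so that the rescaled target, still denoted by $\pi$, has mean zero. Then $\nabla U$ is $1$-Lipschitz, $\min U=0$, and
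$$\pi\propto e^{-rU},\qquad C_{LS}(\pi)\le\kappa/r,\qquad\mathbb E_\pi|x|^2\le\kappa d/r.$$
The quantity to be bounded is now $C_{LS}(\mu)$, where $\mu\propto e^{-U}$.

**Lemma 10.** *For a density $p$, let $F=\mathrm{FD}(p,\mu)+2d$. Then*
$$H(p)\le\tfrac d2\log(90\kappa^2F/d),\qquad\mathrm{KL}(p,\mu)\le C\kappa F.$$

*Proof.* By (6), $I(p)\le F$ and $\mathrm{FD}(p,\pi)\le2r^2F$. By (1), $\mathrm{KL}(p,\pi)\le\kappa rF$ and $W_2^2(p,\pi)\le2\kappa^2F$. Hence $\mathbb E_p|x|^2\le5\kappa^2F$, and (4) gives the first claim. In particular, $H(\mu)\le d\log(14\kappa)$.

The mean energy decreases with the inverse temperature, so $\mathbb E_\mu U\ge\mathbb E_\pi U$. Thus
$$\begin{aligned}\mathrm{KL}(p,\mu)&=\mathbb E_pU-\mathbb E_\mu U-H(p)+H(\mu)\\&\le r^{-1}\big(\mathrm{KL}(p,\pi)-H(\pi)\big)-(1-r^{-1})H(p)+H(\mu).\end{aligned}$$
Finally, (4) gives $-H(p)\le F/2$ and $-H(\pi)\le\frac d2\log r$. ∎

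We next smooth test functions with the Langevin semigroup $P_t$ of $\mu$, a device used in Ledoux's proof of Buser's inequality [17]. A *witness of energy $\alpha$* is a function $\varphi=(P_1f-m)_+$, with $f\in C_c^\infty$ and $m\in\mathbb R$, such that
$$\int\varphi^2e^{-U}=1,\qquad\int w\le\alpha,\quad\text{where }w:=|\nabla f|^2e^{-U}.$$

**Lemma 11.** *(i) A witness of energy $\alpha$ is bounded and Lipschitz, and $\int|\nabla\varphi|^2e^{-U}\le\alpha$. Almost everywhere,*
$$|\nabla\varphi|^2e^{-U}\le e^{d+2}\,\xi\cdot(G*w)\le e^2\alpha,\tag{12}$$
*where $G$ is the density of $\mathcal N(0,2I_d)$ and $\xi\le\min\{1,C_de^{-c_d|\nabla U|^2}\}$.*

*(ii) If $1/C_P(\mu)<\alpha\le1$, there is a witness of energy $15\alpha$ with $\pi(\varphi>0)\le1/2$.*

*(iii) If $\alpha_\mu(\Omega)<\alpha\le1$, there is a witness of energy $15\alpha$ with $\mu(\varphi>0)\le100\mu(\Omega)$.*

*Proof.* (i) The semigroup decreases the Dirichlet energy, and synchronous coupling gives $|\nabla P_1f|\le eP_1|\nabla f|$. Let $Y_s=x+\sqrt2B_s$, with $B$ a Brownian motion. Girsanov's formula gives
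$$e^{-U(x)/2}P_1|\nabla f|(x)=\mathbb E\Big[\sqrt{w(Y_1)}\,\exp\int_0^1\big(\tfrac12\Delta U-\tfrac14|\nabla U|^2\big)(Y_s)\,ds\Big].$$
Since $\Delta U\le d$, Cauchy–Schwarz gives the first inequality in (12), with
$$\xi(x)=\mathbb E\exp\Big(-\tfrac12\int_0^1|\nabla U(Y_s)|^2ds\Big).$$
The second follows from $G\le e^{-d}$. For the decay of $\xi$, split on the event $\sup_{s\le1}|Y_s-x|\le|\nabla U(x)|/2$. On this event $|\nabla U(Y_s)|\ge|\nabla U(x)|/2$, and its complement has Gaussian-small probability.

(ii) Choose $f$ with $\mathcal E_\mu(f)<\alpha\mathrm{Var}_\mu f$. Jensen's inequality for the spectral measure gives $\mathrm{Var}_\mu P_1f\ge e^{-2}\mathrm{Var}_\mu f$. Let $m$ be a $\pi$-median of $P_1f$. After changing signs if needed, $\mathbb E_\mu(P_1f-m)_+^2\ge\frac12e^{-2}\mathrm{Var}_\mu f$. Now normalize.

(iii) Choose $0\le f\in C_c^\infty(\Omega)$ with $\mathbb E_\mu f^2=1$ and $\mathcal E_\mu(f)<\alpha$. Put $m=\mu(\Omega)^{-1/2}/10$. Then $\mu(P_1f>m)\le100\mu(\Omega)$, and
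$$\|(P_1f-m)_+\|_{L^2(\mu)}\ge\mathbb E_\mu[f(P_1f-m)]\ge e^{-1}-\tfrac1{10}.$$
Normalize again. ∎

### A.4 The range $0<\lambda\le1/2$

Put $M=(24\kappa)^d$. Let $\varphi$ be a witness of energy $\alpha$ with $\pi(\varphi>0)\le1/2$. We claim that
$$\alpha\ge c/(\kappa^2dM).\tag{13}$$
We may assume that $\alpha\le1/(\kappa^2M)$.

The density $p=\varphi^2e^{-U}$ has $\mathrm{FD}(p,\mu)\le4$, so $e^{H(p)}\le M$ by Lemma 10. Let $q=p_r$. Since $r\ge2$, log-convexity of $N_p$ and Jensen's inequality give
$$\mathbb E_q[1/p]=\frac{N_p(r-1)}{N_p(r)}\le\frac1{N_p(2)}\le e^{H(p)}\le M.$$
By (12),
$$\mathrm{FD}(q,\pi)=4r^2\,\mathbb E_q\big[|\nabla\varphi|^2e^{-U}/p\big]\le Cr^2\alpha M.$$
Hence (1) yields
$$\log2\le\mathrm{KL}(q,\pi)\le C\kappa r\alpha M,\qquad W_2^2(q,\pi)\le C\kappa^2\alpha M\le C.$$
The first bound proves (13) when $r\le\kappa d$.

If $r>\kappa d$, then $\mathbb E_\pi|x|^2\le1$ and $\mathbb E_q|x|^2\le C$. A centered ball $B$ of universal radius thus has mass greater than $3/4$ under both $\pi$ and $q$. It contains a zero of $\varphi$ and, by Markov's inequality, a point $x$ with $p(x)\ge1/(2M)$. Since $\mathbb E_\pi\nabla U=0$, we have $|\nabla U(0)|\le1$, so $U$ oscillates by at most $C$ on $B$. Integrating the gradient bound (12) along the segment between these two points gives $p(x)\le C\alpha$. This proves (13).

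By Lemma 11(ii), $C_P(\mu)\le C\kappa^2dM$. Lemma 10 and (3) then give
$$C_{LS}(\mu)\le C\kappa^3d^2M\le(2\kappa)^{Cd}.$$
As $\Psi\ge\frac d2\log(1+\kappa/2)$, this is at most $e^{C\Psi}$, which completes the proof of Theorem 1. ∎

## B Proof of Theorem 3

In this appendix, constants may depend on $d$ and $\lambda$.

### B.1 Upper bound

We keep the setting of Appendix A.3.

**Lemma 12.** *If a witness of energy $\alpha$ satisfies $\pi(\varphi>0)\le e^{-h}$ with $h>0$, then $\alpha\ge c\min\{1,h/\kappa\}^\theta$.*

*Proof.* Put $R^2=\max\{1,2\kappa/h\}$ and $p=\varphi^2e^{-U}$. By the log-Sobolev inequality for $\pi$, every bounded Lipschitz $F$ that vanishes on $\{\varphi=0\}$ satisfies
$$\int F^2e^{-rU}\le R^2\int|\nabla F|^2e^{-rU}.\tag{14}$$

**Step 1: cells.** Divide each unit lattice cube into $\lceil\sqrt d(1+\sup|\nabla U|)\rceil^d$ equal subcubes, where the supremum is over that unit cube. Each resulting cell $Q$ has diameter at most $1$, and $U$ oscillates by at most $1$ on it. Let $e_Q=\operatorname{ess\,sup}_Q|\nabla\varphi|^2e^{-U}$.

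The decay of $\xi$ in (12) absorbs the number of cells in each unit cube. The suprema of $G*w$ over unit cubes sum to at most $C\int w$. Hence $\sum_Qe_Q\le C\alpha$.

**Step 2: localization.** Let $\delta=1/(4r)$, $\phi(x)=e^{-\delta|x-z|/R}$ and $\phi_Q=\sup_Q\phi$. Integrating both sides over $z$ shows that, for some $z$,
$$\int\phi^{1/2}p+\alpha^{-1}\sum_Q\phi_Qe_Q\le C\int\phi p.$$
Fix this $z$, and multiply $\varphi$ by a constant so that $\int\phi p=1$. Then $\sum_Q\phi_Qe_Q\le C\alpha$. Since $\int\phi^{1/2}p\le C$, half the mass of $\phi p$ lies in a ball of radius $CR$. Hölder's inequality gives
$$\int(\phi p)^r\ge cR^{-d(r-1)}.\tag{15}$$

**Step 3: flattening where the density is large.** Call $Q$ *heavy* if $\sup_Q\phi p\ge AR\alpha$, where $A$ is a large constant. If $x_Q$ attains this supremum, then
$$\operatorname{ess\,sup}_Q|\nabla\varphi|^2\big/\varphi(x_Q)^2\le C\phi_Qe_Q/(AR\alpha).$$
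For large $A$, it follows that $\varphi\ge\varphi(x_Q)/2$ on each heavy cell. The Lipschitz constants $g_Q$ of $\log\varphi$ on these cells therefore satisfy $\sum g_Q^2\le C/(AR)$.

Call a heavy cell *steep* if $g_Q>\delta/R$. Let $E\subset\mathbb R$ be the set of values taken by $\log\varphi$ on steep cells. For large $A$, its Lebesgue measure satisfies
$$|E|\le\sum_{\rm steep}g_Q\le\frac R\delta\sum_{\rm steep}g_Q^2\le1.$$
Define $\vartheta(s)=\int_0^s\mathbf 1_{E^c}$ and $\tilde\varphi=e^{\vartheta(\log\varphi)}$, with $\tilde\varphi=0$ where $\varphi=0$. This function is Lipschitz and lies between $\varphi/e$ and $e\varphi$. It is constant on each steep cell, and $|\nabla\log\tilde\varphi|\le|\nabla\log\varphi|$.

**Step 4: testing.** Let $F=(\phi\tilde\varphi^2)^{r/2}$, and let $D$ be the union of the cells that are not heavy. Then $F^2e^{-rU}$ is comparable to $(\phi p)^r$, and on $\{\varphi>0\}$,
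$$|\nabla\log F|^2\le\frac9{32R^2}+2r^2|\nabla\log\varphi|^2\,\mathbf 1_D.$$
Insert this into (14) and absorb the first term:
$$R^{-2}\int(\phi p)^r\le C\int_D(\phi p)^{r-1}\phi\,|\nabla\varphi|^2e^{-U}\le C(R\alpha)^{r-1}\alpha.$$
With (15), we get $\alpha^r\ge cR^{-2-(d+1)(r-1)}$, that is, $\alpha\ge cR^{-2\theta}$. ∎

Lemmas 11(ii) and 12 give $C_P(\mu)\le C\kappa^\theta$. Now let $\Omega$ be bounded and open, with $\mu(\Omega)=e^{-h}\le1/2$ and $\alpha=\alpha_\mu(\Omega)$. By Lemma 8, applied with both measures equal to $\mu$, it suffices to show that $\alpha\ge ch/(\kappa^\theta\log\kappa)$.

Lemma 10 gives $h\le C\kappa(1+\alpha)$. This settles the case $\alpha\ge1/2$, and otherwise gives $h\le C\kappa$. If $h\le C'\log\kappa$ for a large constant $C'$, the bound $\alpha\ge1/(2C_P(\mu))$ suffices.

In the remaining case, Lemma 11(iii) supplies a witness of energy $30\alpha$ with $\mu(\varphi>0)\le100e^{-h}$. Since $\min U=0$, we have $\int e^{-U}\le e^{H(\mu)}\le C\kappa^d$, and smoothness gives $\int e^{-rU}\ge c$. Thus $\pi\le C\kappa^d\mu$, and so $\pi(\varphi>0)\le e^{-h/2}$. Lemma 12 gives $\alpha\ge c(h/\kappa)^\theta\ge ch/\kappa^\theta$, as required.

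### B.2 Lower bound

Since $K\ge\kappa$, we may assume that $d\ge2$ and that $\kappa$ is large. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For large $R$, let $\sigma(s)=\sqrt{1+(|s|-R)_+^2}$.

Let $b(u)\propto e^{-1/(1-|u|^2)}$ be the bump density on the unit ball, which is strongly log-concave. Its image under the $CR$-Lipschitz map $(t,z)\mapsto(4Rt,\sigma(4Rt)z)$ is
$$q(s,y)=\frac{b(u)}{4R\,\sigma(s)^{d-1}},\qquad u=\Big(\frac s{4R},\frac y{\sigma(s)}\Big).$$
Thus $C_{LS}(q)\le CR^2$. As in the example of [7], we add a light background:
$$\pi=(1-\eta)q+\eta\gamma,\qquad\gamma=\mathcal N(0,R^2I_d),\qquad\eta=R^{-d/\lambda}.$$

**Log-Sobolev constant.** We decompose variance and entropy over the two components, as in [18]. Both are at least $cR^{-d}$ on
$$D=\{2R\le|s|\le3R,\ |y|\le R/2\}.$$
Comparing each mean with the average over $D$ gives $(\mathbb E_qf-\mathbb E_\gamma f)^2\le C(\mathrm{Var}_qf+\mathrm{Var}_\gamma f)$. Hence $C_P(\pi)\le CR^2$. The entropy decomposition gives
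$$\mathrm{Ent}_\pi(f^2)\le CR^2\mathcal E_\pi(f)+\log(1/\eta)\,\mathbb E_\pi f^2.$$
By (3), $C_{LS}(\pi)\le CR^2\log R$.

**Smoothness.** Write $\log\pi=\log\gamma+\log(\eta+w)$, with $w=(1-\eta)q/\gamma$. On $\{q>0\}$, the first two derivatives of $u$ and of $\log\sigma$ are bounded. With $\ell=1/(1-|u|^2)$, we therefore have $w\le CR^de^{-\ell}$ and $|\nabla\log w|^2+\|\nabla^2\log w\|\le C\ell^4$. It follows that
$$\|\nabla^2\log(\eta+w)\|\le C\ell^4\min\{1,w/\eta\}\le C\log^4R.$$
After a translation and a dilation by a factor at least one, $\pi$ belongs to $\mathcal C(d,CR^2\log^5R)$.

**Bottleneck.** In the original coordinates, take $f=\max\{-1,\min\{1,s/R\}\}$, which has mean zero under $\pi_\lambda$. The set $D$ contributes at least $cR^{d\varepsilon}$ to $\int f^2\pi^\lambda$, while
$$\int|\nabla f|^2\pi^\lambda\le CR^{-2}\big(R^{\varepsilon}+\eta^\lambda R^{d\varepsilon}\big)\le CR^{\varepsilon-2}.$$
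So $C_P(\pi_\lambda)\ge cR^{2\theta}$. Taking $R^2=c\kappa/\log^5\kappa$ completes the proof. ∎

## C Gaussian and Student proposals

### C.1 Proof of Theorem 4

Let $\delta=1/(10N^2)$. Let $O_\rho$, $\rho\ge0$, be a smooth family of rotations that makes two full turns as $\rho$ crosses $[\delta,\delta+\delta^2]$, and is the identity elsewhere. For the two coordinate vectors $e$ and all integers $j\ge j_0$, define
$$T\big(4^j(e+\xi)\big)=4^j\big(e+O_{|\xi|}\xi\big),\qquad|\xi|\le2\delta.$$
Let $T$ be the identity outside these disjoint discs. It is an area-preserving diffeomorphism. By scaling, $\|DT\|$, $\|DT^{-1}\|$ and $|T|\,\|D^2T\|$ are bounded in terms of $N$.

Put $V=|T|^2/2$. Its Hessian is bounded, and $\pi$ is the image of $\gamma_2$ under the Lipschitz map $T^{-1}$, so $C_{LS}(\pi)$ is bounded too. Increasing $j_0$ makes $\pi=\gamma_2$ on any given ball.

Let $B=\frac{1-\lambda}\lambda\Sigma^{-1}$, and choose $e$ with $\beta:=|Be|\in[1/(2N),N]$. At $x=4^j(e+\xi)$, up to a constant depending on $j$, the potential of $\mu_\lambda$ is $\lambda16^j\Phi(\xi)+O(4^j)$, where
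$$\Phi(\xi)=\big\langle O_{|\xi|}^{-1}e+Be,\xi\big\rangle+\tfrac12\langle\xi,(I_2+B)\xi\rangle .$$
The quadratic term lies in $[0,4N\delta^2]$.

There are radii $\rho_1<\rho_2<\rho_3$ in $[\delta,\delta+\delta^2]$ such that $O_\rho^{-1}e$ points opposite to $Be$ at $\rho_1$ and $\rho_3$, and along $Be$ at $\rho_2$. On the circles of radii $\rho_1$ and $\rho_3$, we have $\Phi\ge-(\delta+\delta^2)|1-\beta|$. At some point of the circle of radius $\rho_2$, we have $\Phi\le-\delta(1+\beta)+4N\delta^2$. The gap between these bounds is at least
$$\delta\big(2\min\{1,\beta\}-5N\delta\big)\ge\delta/(2N).$$

Take a smooth cutoff supported in $\{\rho_1<|\xi|<\rho_3\}$ and equal to one outside a sufficiently thin neighborhood of the boundary. Its rescaled copies $f_j$ satisfy
$$\mathcal E_{\mu_\lambda}(f_j)\big/\mathbb E_{\mu_\lambda}f_j^2\le\exp\big(-\lambda16^j\delta/(4N)+O(4^j)\big)\longrightarrow0.$$
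The masses of their supports tend to zero, so $\mathrm{Var}_{\mu_\lambda}f_j\sim\mathbb E_{\mu_\lambda}f_j^2$. Hence $C_P(\mu_\lambda)=\infty$. ∎

### C.2 Proof of Proposition 5

Put $R^2=\sigma^2+12k^2\Gamma$. Let $W$ be the function $\varepsilon k\log(R^2+|x-x_0|^2)$, centered under $\pi_\lambda$. It is Lipschitz with constant $\ell=k/R$. Let $\mu'\propto e^{-W}\pi_\lambda$.

Herbst's bound gives $\log\mathbb E_{\pi_\lambda}e^{\pm W}\le\Gamma\ell^2/2$. By the entropy inequality and (1),
$$\mathrm{KL}(p,\mu')\le2\,\mathrm{KL}(p,\pi_\lambda)+\Gamma\ell^2\le2\Gamma\,\mathrm{FD}(p,\mu')+3\Gamma\ell^2.$$
Since $3\Gamma\ell^2\le1/4$, Lemma 8 gives $C_{LS}(\mu')\le C\Gamma$. The oscillation of $\log(\mu_\lambda/\mu')$ is $\varepsilon k\log(R^2/\sigma^2)$, and the Holley–Stroock principle finishes the proof. ∎

## D Lower bounds

We place a well in the tail of a Gaussian, and then stretch that tail so that heating moves mass into it.

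### D.1 A hidden well

Write points as $(x,z)\in\mathbb R^m\times\mathbb R^n$, with $m+n=d$, $m\ge2$ and $n\ge32$. Let $0<s\le s_0$, where $s_0$ is a sufficiently small universal constant. For a large universal $C_0$, set
$$t=\frac{2n\log(1/s)}\lambda,\quad\ell=s\sqrt{n/\lambda},\quad a=C_0\sqrt t,\quad r_0=\sqrt{m-1},\quad r_1=r_0+a.$$

Let $\chi:\mathbb R^m\to[0,1]$ be a smooth radial cutoff, equal to $0$ for $|x|\le r_0+a/2$ and to $1$ for $|x|\ge r_1$. By scaling and Gaussian concentration, we can arrange that
$$|\nabla\chi|^2\le\frac1{2t},\qquad\|\nabla^2\chi\|\le\frac1t,\qquad\gamma_m(\chi>0)\le e^{-2t}.$$
Let $b:\mathbb R^n\to[0,1]$ be a radial bump with a fixed smooth profile, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. For $|z_0|\le\sqrt{n/\lambda}$, define
$$W(x,z)=-t\,\chi(x)\,b\big((z-z_0)/\ell\big),\qquad\tilde\pi\propto e^{-W}\gamma_d.$$

**Lemma 13.** *We have $\|\nabla^2W\|\le Cs^{-3}$, $C_{LS}(\tilde\pi)\le Cs^{-3}$, and $\mathrm{TV}(\tilde\pi,\gamma_d)\le e^{-t}\le s^{2n}$.*

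*Proof.* Since $t/\ell^2\le2s^{-3}$, direct differentiation gives the Hessian bound, together with
$$|\nabla_xW|^2\le t/2,\qquad|\nabla W|^2\le Cts^{-3}.$$
Also $1\le\int e^{-W}d\gamma_d\le1+e^{-t}$. As $W\le0$, this gives the TV bound.

Let $p$ be a density, with $x$-marginal $p^x$, and put $F=\mathrm{FD}(p,\tilde\pi)$. The gradient of $W$ vanishes outside $S=\{\chi>0\}$. The entropy inequality gives
$$t\,p(S)\le\mathrm{KL}(p^x,\gamma_m)+e^{-t}.$$
The Gaussian log-Sobolev inequality and Jensen's inequality give
$$\mathrm{KL}(p^x,\gamma_m)\le\tfrac12\mathbb E_p|\nabla_x\log(p/\gamma_d)|^2\le F+\tfrac t2\,p(S).$$
Hence $t\,p(S)\le2F+2e^{-t}$. Using $W\le0$ once more,
$$\mathrm{KL}(p,\tilde\pi)\le\mathrm{KL}(p,\gamma_d)+e^{-t}\le F+Cts^{-3}p(S)+e^{-t}\le Cs^{-3}F+Cs^{2n-3}.$$
The last term is at most $1/4$, so Lemma 8 applies. ∎

### D.2 Stretching the tail

From now on, $r$ denotes a radius. For $k\ge1$, define $\rho(0)=0$ and
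$$\rho'(r)=k^{-1}+(1-k^{-1})\operatorname{sech}\tau,\qquad\tau=(r-r_1)_+/a.$$
The map $T(x)=\rho(|x|)x/|x|$ is the identity for $|x|\le r_1$, so $\chi\circ T=\chi$. Its derivative has eigenvalues $\rho'$ and $\rho/r$, both at least $1/k$.

Let $\pi$ be the image of $\tilde\pi$ under the $k$-Lipschitz map $(x,z)\mapsto(T^{-1}x,kz)$. Its potential is
$$V(x,z)=v(|x|)+\frac{|z|^2}{2k^2}+W(x,z/k),\qquad v=\frac{\rho^2}2-r_0^2\log\frac\rho r-\log\rho'.$$

**Lemma 14.** *We have $V(0)=\min V=0$, the gradient $\nabla V$ is $Cs^{-3}$-Lipschitz, and $C_{LS}(\pi)\le Ck^2s^{-3}$. If*
$$\varepsilon r_0^2\log(1+ka/r_1)\ge25\lambda a^2,\tag{16}$$
*then the distribution proportional to $e^{-\lambda v(|x|)}$ gives mass at least $1/2$ to $\{\chi=1\}$.*

*Proof.* The log-Sobolev bound follows from Lemma 13. For $r\le r_1$, we have $v=r^2/2$. For $r\ge r_1$,
$$|\rho''|\le a^{-1}\min\{\rho',\operatorname{sech}\tau\},\qquad|\rho'''|\le a^{-2}\rho',\qquad\rho\le r_1+2a+(r-r_1)/k.$$
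In particular, $0\le\rho-r_0^2/\rho\le2a(3+\tau)$. Differentiating,
$$v'=\rho'\Big(\rho-\frac{r_0^2}\rho\Big)+\frac{r_0^2}r-\frac{\rho''}{\rho'},$$
$$v''=\rho''\Big(\rho-\frac{r_0^2}\rho\Big)+\rho'^2\Big(1+\frac{r_0^2}{\rho^2}\Big)-\frac{r_0^2}{r^2}-(\log\rho')''.$$
Thus $v'$ is continuous, $0\le v'\le3r$ and $|v''|\le C$. With Lemma 13, this proves the Lipschitz bound. Since $v\ge0$, and $v\ge a^2/8\ge t$ on $\{\chi>0\}$, the origin is a minimizer.

Let $g(\rho)\propto\rho^{m-1}e^{-\rho^2/2}$, normalized by $g(r_0)=1$. Then $g(\rho)\le e^{-(\rho-r_0)^2/2}$ everywhere, and $g(\rho)\ge e^{-(\rho-r_0)^2}$ for $\rho\ge r_0$. In the variable $\rho$, the heated radial measure is proportional to
$$g(\rho)^\lambda\,\big(r^{m-1}/\rho'\big)^{\varepsilon}\,d\rho .$$
The set $\{\rho\le r_1\}$ has mass at most $3\lambda^{-1/2}r_1^{\varepsilon r_0^2}\le a\,r_1^{\varepsilon r_0^2}$. On $\{r_1+3a\le\rho\le r_1+4a\}$, we have $r\ge r_1+ka$, so this set has mass at least $a\,e^{-25\lambda a^2}(r_1+ka)^{\varepsilon r_0^2}$. Under (16), the second mass is at least the first. ∎

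### D.3 Finding the well is hard

**Lemma 15.** *Let $\mu^x$ be a distribution on $\mathbb R^m$ with $\mu^x(\chi=1)\ge1/2$, and let $\lambda\sigma^2\in[1/2,1]$. Put*
$$\mu\propto e^{-\lambda W(x,z/k)}\;\mu^x\otimes\mathcal N(0,k^2\sigma^2I_n).$$
*Then $\lambda C_P(\mu)\ge ck^2s^{2-n/2}$. If an algorithm makes at most $N$ queries to $\pi$ and samples $\mu$ to accuracy $1/2$ for every $z_0$, then $N+1\ge s^{-n/2}/5$.*

*Proof.* Use the coordinate $\zeta=z/k$. The volume of the unit ball in $\mathbb R^n$ lies between $(c/\sqrt n)^n$ and $(C/\sqrt n)^n$. Hence $\mathcal N(0,\sigma^2I_n)$ gives mass at least $(cs)^n$ to $B(z_0,\ell)$, and at most $(Cs)^n\le s^{n/2}$ to $B(z_0,3\ell)$.

The normalizing constant $Z$ of $\mu$ therefore satisfies
$$Z\ge\tfrac12e^{\lambda t}(cs)^n=\tfrac12(c/s)^n\ge10.$$
Since $W$ vanishes outside $A=\{|\zeta-z_0|\le2\ell\}$, we get $\mu(A)\ge9/10$.

Let $f$ equal $1$ on $A$, vanish for $|\zeta-z_0|\ge3\ell$, and interpolate linearly in $|\zeta-z_0|$. Then
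$$\mathrm{Var}_\mu f\ge\mu(f=1)\,\mu(f=0)\ge\frac9{20Z},\qquad\mathcal E_\mu(f)\le\frac{s^{n/2}}{k^2\ell^2Z}.$$
This proves the Poincaré bound.

Now draw $z_0$ uniformly from $B(0,\sqrt{n/\lambda})$. Consider a reference run of the algorithm on the target obtained by setting $W=0$. This run is independent of $z_0$. The probability that one of its queries, or its output, lies in $A$ is therefore at most $(N+1)(2s)^n$.

By Lemma 13, the exact samples in the true and reference runs can be coupled to agree except with probability $Ns^{2n}$. Values and gradients agree outside $A$. So the true output lies in $A$ with probability at most $(2N+1)(2s)^n$. Accuracy $1/2$ requires this probability to be at least $2/5$. Since $2s\le\sqrt s$, the claim follows. ∎

### D.4 Proofs of Theorems 6 and 7

*Proof of Theorem 6.* The upper bounds follow from Theorem 1 and the ULA guarantee in Section 2.

For the lower bounds, let $\eta\le1/36$ be a small universal constant, chosen below. If $\eta\Psi<32\log(1/s_0)$, the target $\mathcal N(0,\kappa I_d)$ gives the Poincaré bound, and the query bound is trivial for small $c$. Otherwise, take
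$$n=\min\Big\{\Big\lfloor\frac d2\Big\rfloor,\Big\lfloor\frac{\eta\Psi}{\log(1/s_0)}\Big\rfloor\Big\}\ge32,\qquad s=e^{-\eta\Psi/n}\le s_0,\qquad k^2=\kappa s^6/C_1,$$
where $C_1$ is the product of the two constants in Lemma 14.

Put $y=\varepsilon\kappa$. Either $s\ge s_0^2$, or $n\ge d/3$ and $s\ge(1+y)^{-3\eta}$. In both cases,
$$k^2\ge c\kappa/\sqrt{1+y},$$
with $c$ independent of $\eta$. Thus $k\ge1$ once $\kappa\ge\kappa_0$. By Lemma 14, dilating by a factor at least one, independent of $z_0$, puts $\pi$ in $\mathcal C(d,\kappa)$.

It remains to check (16). We have $d/3\le r_0^2\le d$ and $\lambda a^2=2C_0^2\eta\Psi$. Hence
$$(a/r_1)^2\ge\tfrac14\min\{1,a^2/r_0^2\}\ge\tfrac14\eta\varepsilon\min\{1,\log(1+y)\},$$
and so $ka/r_1\ge c\sqrt\eta\,\min\{y,y^{1/4}\}$. By concavity of the logarithm,
$$\varepsilon r_0^2\log(1+ka/r_1)\ge c\sqrt\eta\;\varepsilon d\log(1+y)=c\sqrt\eta\,\Psi,$$
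where $c$ is still independent of $\eta$. The right-hand side of (16) is $50C_0^2\eta\Psi$, so (16) holds for small $\eta$.

Lemma 15 now applies to $\mu=\pi_\lambda$, with $\sigma^2=1/\lambda$. Since $n\ge32$, it gives
$$\lambda C_P(\pi_\lambda)\ge c\kappa s^{8-n/2}\ge c\kappa e^{\eta\Psi/4},\qquad\mathcal Q+1\ge\tfrac15e^{\eta\Psi/2}.\qquad∎$$

*Proof of Theorem 7.* Take $\lambda=1/2$, $k=1$, $s=s_0$ and $n=\lfloor c'd\rfloor$, with $c'$ small enough that $r_1\le1.1\sqrt m$. Then $\pi=\tilde\pi$, and Lemma 13 gives the stated properties of the targets.

For $\nu=\mathcal N(0,\varsigma^2I_d)$, we have
$$\mu_{1/2}\propto e^{-W/2}\,\mathcal N(0,\sigma^2I_d),\qquad\sigma^2=\frac2{1+\varsigma^{-2}}\in[4/3,2].$$
Since $\sqrt{4/3}>1.1$, the distribution $\mathcal N(0,\sigma^2I_m)$ gives mass at least $1/2$ to $\{|x|\ge r_1\}$ for large $d$. Both lower bounds follow from Lemma 15. ∎
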